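# Lookahead Sharpness-Aware Minimization at a Fixed Radius: Sharp Error Floors and Their Removal

Claude

*Autonomous unpublished manuscript*

## Abstract

Three lookahead versions of Sharpness-Aware Minimization (EG-SAM, OG-SAM and AO-SAM) are known to reach a mean squared gradient of $O(1/\sqrt T)$ if gradients are bounded and the radius $\rho$ shrinks like $1/\sqrt T$. At a fixed radius, the best guarantee for SAM on $\beta$-smooth nonconvex losses stalls at $\beta^2\rho^2$. We drop the gradient bound, allow every radius, and show that unmodified AO-SAM can go below this level. With threshold $c>1$ and forgetting rate $\delta$, its worst-case floor is exactly $p^2\beta^2\rho^2$ for exact gradients, where $p=\ln\delta/\ln(1-(1-\delta)c^2)\le1/c^2$. With noise level $\sigma\le\beta\rho$ and batch size $b$, the floor is $\Theta(p^2\beta^2\rho^2+p\beta\rho\sigma/\sqrt b)$. Finally, we give a switching rule that attains $O(1/\sqrt T)$ at any fixed radius, with no floor.

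## 1 Introduction

Sharpness-Aware Minimization (SAM) (Foret et al., 2021) takes its gradient at weights that have been moved uphill by a distance $\rho$. The paper *Lookahead Sharpness-Aware Minimization* (Anonymous), cited below as LSAM, adds an extrapolation step and obtains EG-SAM, OG-SAM and AO-SAM. Its Theorems 4.6–4.8 give the rate $O(1/\sqrt T+1/\sqrt{Tb})$ for all three, assuming bounded gradients and $\rho\le1/\sqrt T$.

These theorems leave two questions. First, training uses a fixed radius, which they do not cover. Second, they only match the guarantee for SAM. At a fixed radius, SAM has an unavoidable error floor (Si & Yun, 2023; Adly & Le, 2026), and one would like to know whether the lookahead methods do better.

We answer both questions. Our contributions are:

(i) We prove convergence bounds for all three methods at every radius, without bounded gradients and with a linear speed-up in the batch size.

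(ii) Our main result bounds the floor of unmodified AO-SAM. The floor is strictly below that of SAM whenever the threshold exceeds one. Matching lower bounds give its exact value for exact gradients, and its order when $b=1$ or $\sigma\le\beta\rho$.

(iii) For exact gradients, we show that extrapolation alone lowers the worst-case gradient norm from $\beta\rho$ to $\beta\rho/(1+\eta\beta)$, where $\eta$ is the learning rate.

(iv) We propose a switching rule with no floor at any fixed radius. If fixed-radius OG-SAM already converges at rate $O(1/\sqrt T)$ with bounded loss, the rule leaves its whole trajectory unchanged with probability as close to one as desired.

## 2 Background

**Setting.** We minimize $L=\frac1n\sum_{i=1}^n\ell_i$. Iteration $t$ draws a mini-batch $I_t$ of $b$ independent uniform indices, with average loss $L_t$. We measure convergence by
$$\mathcal E_T=\frac1T\sum_{t=0}^{T-1}\mathbb E\|\nabla L(w_t)\|^2 .$$
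The *floor* of a method is the limit superior, as $T\to\infty$, of the worst-case value of $\mathcal E_T$.

**SAM with a vanishing perturbation.** Andriushchenko & Flammarion (2022) analyze unnormalized SAM. Khanh et al. (2024) and Oikonomou & Loizou (2025) also cover normalized SAM, the latter under a noise condition weaker than ours. Their nonconvex stationarity results for normalized SAM use a radius that shrinks with time or with the target accuracy. Adly & Le (2026) remove the floor for exact gradients by clipping the radius, so that it vanishes near stationary points.

**SAM with a fixed radius.** The closest work is Si & Yun (2023). They prove the floor $\beta^2\rho^2$ for exact gradients and for independent ascent and descent batches, and show that its order is tight. For a shared batch and Lipschitz losses, they bound the average of $\mathbb E(\|\nabla L\|-\beta\rho)^2$ by $5\beta^2\rho^2+O(1/\sqrt T)$. Adly & Le (2026) show that the level $\beta^2\rho^2$ is attained exactly.

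**Adaptive switching.** AO-SAM takes its switching rule from Jiang et al. (2023), who motivate it by a Gaussian model of the squared gradient norm. We use no such model. To our knowledge, neither the worst-case frequency of this rule nor its effect on the floor has been determined before.

## 3 Lookahead SAM at a Fixed Radius

### 3.1 A Common Form

Starting from $w_0$ and $g_0=0$, all methods in this paper compute
$$h_t=\nabla L_t(w_{t-1}),\qquad \hat\epsilon_t=\rho\,h_t/\|h_t\|,\qquad \hat w_t=w_{t-1}-\eta m_t,$$
$$g_t=\begin{cases}\nabla L_t(\hat w_t+\hat\epsilon_t)&\text{if }\chi_t=1,\\ h_t&\text{if }\chi_t=0,\end{cases}\qquad w_t=w_{t-1}-\eta g_t. \tag{1}$$
We set $\hat\epsilon_t=0$ if $h_t=0$. The *gate* $\chi_t$ may depend on $I_1,\dots,I_t$.

EG-SAM has $m_t=h_t$ and $\chi_t\equiv1$. OG-SAM has $m_t=g_{t-1}$ and $\chi_t\equiv1$. AO-SAM has $m_t=g_{t-1}$ and, with $a_t=\|h_t\|^2$,
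$$\mu_t=\delta\mu_{t-1}+(1-\delta)a_t,\qquad v_t=\delta v_{t-1}+(1-\delta)(a_t-\mu_t)^2,\qquad \chi_t=\mathbf 1\{a_t\ge\mu_t+c_t\sqrt{v_t}\}. \tag{2}$$
Here $\delta\in(0,1)$, $\mu_0=0$ and $v_0>0$. Algorithm 3 of LSAM writes $\sigma_t^2$ for $v_t$, and indexes the current weights in this test by $t$ rather than $t-1$.

### 3.2 How Often the Gate Can Open

For $1<c<(1-\delta)^{-1/2}$, define
$$A=-\ln\big(1-(1-\delta)c^2\big),\qquad p=\frac{\ln(1/\delta)}{A}. \tag{3}$$
Convexity of $-\ln(1-x)$ gives $p\le1/c^2$. For $\delta=0.9$, the values are as follows.

| $c$ | 1.5 | 2 | 3 |
|---|---|---|---|
| $p$ | 0.41 | 0.21 | 0.046 |
| $p^2$ | 0.17 | 0.043 | 0.0021 |

Each SAM step multiplies $v_t$ by at least $\delta e^A>1$, while any other step multiplies it by at least $\delta$. Hence $p$ limits the long-run fraction of SAM steps (Lemma A.2). This limit is attained (Lemma A.4). If $(1-\delta)c^2\ge1$, the gate never opens.

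### 3.3 GO-SAM

Rule (2) reacts to arbitrarily small fluctuations of $a_t$, and it does not check whether SAM steps obstruct descent. That check needs no extra gradient, because $h_{t+1}$ comes from a fresh batch. Fix $K>0$, set $S_1=0$, and use
$$S_{t+1}=S_t-\langle h_{t+1},\,g_t-h_t\rangle,\qquad \chi_t=\mathbf 1\{S_t\le K(T+t)/\sqrt T\}. \tag{4}$$
We call (1) with $m_t=g_{t-1}$ and gate (4) Guarded Optimistic SAM (GO-SAM). Inner products across consecutive batches go back to Pflug (1990), and the running budget resembles a virtual queue (Neely, 2010).

## 4 Analysis

Let $L(w_0)-\inf L\le\Delta$. We keep the first two assumptions of LSAM and drop its gradient bound.

**Assumption 4.1 (Bounded variance).** $\frac1n\sum_i\|\nabla\ell_i(w)-\nabla L(w)\|^2\le\sigma^2$ for all $w$.

**Assumption 4.2 (Smoothness).** Every $\nabla\ell_i$ is $\beta$-Lipschitz.

The *standard step size* is $\eta=\eta_0/\sqrt T$, with $T\ge2$ large enough that $\eta\beta\le1/16$. The constant $C$ and the constants in $O(\cdot)$ depend only on $\beta,\sigma,\Delta,\rho,\eta_0,\delta,c,v_0$. In the lower bounds they may also depend on $b$. All proofs are in Appendix A.

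### 4.1 Convergence at Any Radius

**Theorem 4.3.** *Let $\eta\beta\le1/16$ and $q=\frac1T\sum_t\mathbb E\chi_t$. For either choice of $m_t$ and any gate,*
$$\mathcal E_T\le\frac{4\Delta}{\eta T}+\frac{16\eta\beta\sigma^2}{b}+(1+32\eta\beta)\,q\,\beta^2\rho^2 .$$
*In particular, $\eta=\min\{1/(16\beta),\sqrt{b\Delta/(4\beta\sigma^2T)}\}$ gives*
$$\mathcal E_T\le\frac{64\beta\Delta}{T}+16\sigma\sqrt{\frac{\beta\Delta}{bT}}+3q\beta^2\rho^2. \tag{5}$$

The first bound implies Theorems 4.6–4.8 of LSAM without bounded gradients, and allows $\rho=T^{-1/4}$ in place of $T^{-1/2}$. Its proof follows the usual analysis of biased SGD (Ghadimi & Lan, 2013; Ajalloeian & Stich, 2020).

### 4.2 The Floor of AO-SAM

**Theorem 4.4 (Main result).** *Run AO-SAM with thresholds $c_t\ge c$, where $1<c<(1-\delta)^{-1/2}$.*

*(a) If $\eta\beta\le1/16$, then*
$$q\le p+\frac{2}{AT}\ln\Big(1+\frac{T\bar H^2}{\sqrt{v_0}}\Big),\qquad \bar H^2=\frac{4\Delta}{\eta T}+\frac{2\sigma^2}b+3\beta^2\rho^2 .$$
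*With the standard step size, therefore, $\mathcal E_T\le p\beta^2\rho^2+O(1/\sqrt T)$.*

*(b) With the standard step size,*
$$\mathcal E_T\le p^2\beta^2\rho^2+\frac{16\,p\beta\rho\sigma}{\sqrt b}+O\Big(\frac{\ln T}{\sqrt T}\Big).$$

Part (b) does not follow from counting SAM steps. The gate can stay closed for a long time and then open in a burst, just when the gradient is large. We show that saving up such a burst forces $\|h_t\|$ to be almost constant. Only noise can then hide a change in $\|\nabla L\|$.

The next theorem shows that both terms of the floor are necessary.

**Theorem 4.5 (Lower bounds).** *Let $\rho>0$ and $\Delta\ge2\beta\rho^2$. Run AO-SAM with the standard step size and a constant threshold $c\in(1,(1-\delta)^{-1/2})$. For every large $T$, there are instances with bounded gradients that satisfy Assumptions 4.1–4.2 and have the following properties.*

*(a) On a noiseless instance in two dimensions, $\|\nabla L(w_t)\|\ge p\beta\rho-O(\ln T/\sqrt T)$ for all $t<T$.*

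*(b) On another instance, $\mathcal E_T\ge\kappa_1\,p\beta\rho\min\{\sigma,\beta\rho\}/\sqrt b$, where $\kappa_1>0$ is an absolute constant.*

*Part (a) also holds with $p=1$ for EG-SAM, for OG-SAM, and for AO-SAM with any thresholds $c_t\le1$.*

Thus the floor of AO-SAM is exactly $p^2\beta^2\rho^2$ when $\sigma=0$. When $b=1$ or $\sigma\le\beta\rho$, it is
$$\Theta\Big(p^2\beta^2\rho^2+p\beta\rho\,\frac{\min\{\sigma,\beta\rho\}}{\sqrt b}\Big)$$
with absolute constants. A constant threshold improves on $\beta^2\rho^2$ if and only if it exceeds one.

### 4.3 The Floor of EG-SAM

With a constant learning rate, extrapolation helps even without a gate.

**Proposition 4.6.** *If $\sigma=0$, $\rho>0$ and $\eta\beta\le1$, then EG-SAM satisfies*
$$\frac1T\sum_{t=0}^{T-1}\|\nabla L(w_t)\|\le\frac{1}{1+\eta\beta}\Big(\beta\rho+\frac{2\Delta}{\eta\beta\rho T}\Big).$$
*There is a loss on which EG-SAM has a fixed point with gradient norm $\beta\rho/(1+\eta\beta)$, while SAM and OG-SAM have one with gradient norm $\beta\rho$.*

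### 4.4 Convergence Without a Floor

Take $c=(bT)^{1/4}$ and $\delta=1-1/(2c^2)$, so that $A=\ln2$. By (5) and Theorem 4.4(a), unmodified AO-SAM then has
$$\mathcal E_T=O\big(1/\sqrt{bT}+\ln T/T\big)$$
at any fixed radius. This choice makes SAM steps rare on every problem. GO-SAM avoids that drawback.

**Theorem 4.7.** *Fix any $\rho$ and use the standard step size.*

*(a) GO-SAM satisfies $\mathcal E_T\le(2K+C)/\sqrt T$.*

*(b) Suppose that OG-SAM, on a given instance, satisfies $\mathcal E_T\le K'/\sqrt T$ and $\mathbb E\max_{0\le t\le T}[L(w_t)-L(w_0)]\le K'$. Run both methods on the same batches. With probability at least $1-C(1+K')/K$, all their iterates coincide.*

*(c) If $\sigma=0$, $L$ is convex and $K\ge C$, all their iterates coincide.*

*The constant $C$ does not depend on $K$ or $K'$.*

In summary, AO-SAM and EG-SAM can provably go below the fixed-radius floor of SAM. GO-SAM removes the floor for every batch size. Unlike radius clipping, it keeps the full perturbation near stationary points in cases (b) and (c).

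## 5 Conclusion

We extended the convergence theorems for lookahead SAM to fixed radii and unbounded gradients, determined the floor of AO-SAM, and gave a gate with no floor. For $b>1$ and $\sigma>\beta\rho$, our bounds on the floor can differ by a factor of order $\sqrt b$. The hard instances depend on $T$. Our results concern stationarity only, and we make no claim about test accuracy.

## References

S. Adly and B. K. Le. Stationarity floors and vanishing perturbations in sharpness-aware minimization. arXiv:2608.06692, 2026.

A. Ajalloeian and S. U. Stich. On the convergence of SGD with biased gradients. arXiv:2008.00051, 2020.

M. Andriushchenko and N. Flammarion. Towards understanding sharpness-aware minimization. In *ICML*, 2022.

Anonymous. Lookahead sharpness-aware minimization. Manuscript under double-blind review.

Y. Drori and O. Shamir. The complexity of finding stationary points with stochastic gradient descent. In *ICML*, 2020.

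P. Foret, A. Kleiner, H. Mobahi, and B. Neyshabur. Sharpness-aware minimization for efficiently improving generalization. In *ICLR*, 2021.

S. Ghadimi and G. Lan. Stochastic first- and zeroth-order methods for nonconvex stochastic programming. *SIAM Journal on Optimization*, 2013.

W. Jiang, H. Yang, Y. Zhang, and J. Kwok. An adaptive policy to employ sharpness-aware minimization. In *ICLR*, 2023.

P. D. Khanh, H.-C. Luong, B. S. Mordukhovich, and D. B. Tran. Fundamental convergence analysis of sharpness-aware minimization. In *NeurIPS*, 2024.

M. A. Krasnosel'skii and A. V. Pokrovskii. *Systems with Hysteresis*. Springer, 1989.

M. J. Neely. *Stochastic Network Optimization with Application to Communication and Queueing Systems*. Morgan & Claypool, 2010.

D. Oikonomou and N. Loizou. Sharpness-aware minimization: General analysis and improved rates. In *ICLR*, 2025.

G. Ch. Pflug. Non-asymptotic confidence bounds for stochastic approximation algorithms with constant step size. *Monatshefte für Mathematik*, 1990.

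D. Si and C. Yun. Practical sharpness-aware minimization cannot converge all the way to optima. In *NeurIPS*, 2023.

## A Proofs

Write $k=\eta\beta$, $r=\beta\rho$, $\sigma_b=\sigma/\sqrt b$, and
$$s_t=\|\nabla L(w_{t-1})\|,\qquad \xi_t=h_t-\nabla L(w_{t-1}),\qquad e_t=g_t-h_t .$$
Given the past, $\xi_t$ has mean zero and second moment at most $\sigma_b^2$.

For a random sequence $y$, let $\|y\|_T=(\frac1T\sum_{t=1}^T\mathbb E\|y_t\|^2)^{1/2}$. Define
$$X=\|s\|_T=\sqrt{\mathcal E_T},\qquad M=\|h\|_T+\|e\|_T,$$
$$J=\frac1T\sum_t\mathbb E[\chi_ts_t],\qquad \Gamma=-\frac1T\sum_t\mathbb E\langle\nabla L(w_{t-1}),e_t\rangle .$$
These are finite, because there are finitely many batch sequences. Each of $X$, $\|g\|_T$ and $\|m\|_T$ is at most $M$.

### A.1 Convergence at Any Radius

**Lemma A.1.** *If $k\le1/16$, then $M^2\le\frac73(X^2+\sigma_b^2+r^2q)$ and*
$$X^2\le\frac{\Delta}{\eta T}+\Gamma+\frac k2M^2\le\frac{\Delta}{\eta T}+rJ+\frac{3k}2M^2. \tag{6}$$

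*Proof.* Smoothness of $L_t$ gives
$$\|e_t\|\le\chi_t(r+k\|m_t\|). \tag{7}$$
Hence $M\le\|h\|_T+r\sqrt q+kM$. The bound on $M^2$ follows from $\|h\|_T^2\le X^2+\sigma_b^2$ and $2(16/15)^2\le7/3$.

Smoothness of $L$ gives
$$\big|L(w_t)-L(w_{t-1})+\eta s_t^2+\eta\langle\nabla L(w_{t-1}),\xi_t+e_t\rangle\big|\le\frac{\eta k}2\|g_t\|^2. \tag{8}$$
Taking expectations and summing proves the first inequality in (6). By (7) and Cauchy–Schwarz, $\Gamma\le rJ+kM^2$, which proves the second. □

*Proof of Theorem 4.3.* Cauchy–Schwarz gives $rJ\le r\sqrt qX\le(r^2q+X^2)/2$. Lemma A.1 then yields
$$(1-8k)X^2\le\frac{2\Delta}{\eta T}+8k\sigma_b^2+(1+8k)r^2q .$$
Now use $1-8k\ge1/2$ and $(1+8k)/(1-8k)\le1+32k$. Substituting the stated $\eta$ gives (5). □

Since $q\le1$, we also obtain $\|h\|_T\le\bar H$. With the standard step size, $M=O(1)$ for every gate.

### A.2 AO-SAM Convergence

Let $d_t=a_t-\mu_t$ and $R_t=\ln(\max_{0\le j\le T}v_j/v_t)\ge0$.

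**Lemma A.2.** *Under the thresholds of Theorem 4.4, every trajectory satisfies*
$$A(\chi_t-p)\le R_{t-1}-R_t,\qquad R_0\le2\ln\Big(1+\sum_ta_t/\sqrt{v_0}\Big), \tag{9}$$
$$v_t\ge\tfrac12\delta^2(1-\delta)\,\big(\|h_t\|-\|h_{t-1}\|\big)^4\qquad(t\ge2). \tag{10}$$

*Proof.* We always have $v_t\ge\delta v_{t-1}>0$. If $\chi_t=1$, then $d_t^2\ge c^2v_t$, so $v_t\ge\delta v_{t-1}+(1-\delta)c^2v_t$. In both cases $v_t\ge\delta e^{A\chi_t}v_{t-1}$. Taking logarithms gives the first claim.

Each $v_t$ is a convex combination of $v_0$ and the $d_j^2$. Also $|d_j|\le\max_ta_t$. This gives the second claim.

Finally, $d_t=\delta(a_t-\mu_{t-1})$, so $a_t-a_{t-1}=d_t/\delta-d_{t-1}$. By Cauchy–Schwarz,
$$(a_t-a_{t-1})^2\le2\delta^{-2}(d_t^2+\delta d_{t-1}^2)\le\frac{2v_t}{\delta^2(1-\delta)}.$$
Since $(\|h_t\|-\|h_{t-1}\|)^2\le|a_t-a_{t-1}|$, (10) follows. □

*Proof of Theorem 4.4(a).* Summing (9) gives $\sum_t\chi_t\le pT+R_0/A$. Apply Jensen's inequality with $\mathbb E\sum_ta_t\le T\bar H^2$, and then Theorem 4.3. □

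**Lemma A.3.** *With the standard step size, $J\le pX+8p\sigma_b+O(\ln T/\sqrt T)$.*

*Proof.* We will multiply (9) by a weight that tracks $s_t$ but moves little when $v_t$ is small. The weight is built from the play operator (Krasnosel'skii & Pokrovskii, 1989).

**Step 1: accurate steps.** Call step $t$ *accurate* if $\|\xi_t\|\le2\sigma_b$. This has conditional probability at least $3/4$. Let $W=\lceil\log_2T\rceil$, and let $\mathcal A$ be the event that any $W$ consecutive steps include an accurate one. Then $\mathbb P(\mathcal A^c)\le T4^{-W}\le1/T$. Steps 2–4 take place on $\mathcal A$.

For each $t$, let $t'$ be the last accurate step before $t$, or $0$ if there is none. Then $t-t'\le W$. Put $s_0=s_1$ and $V=\sum_{t=1}^T|s_t-s_{t-1}|$.

**Step 2: the weight.** Set $\omega_0=s_0$. If $t$ is not accurate, set $\omega_t=\omega_{t-1}$. If $t$ is accurate, let $\omega_t$ be the point of
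$$U_t=\big[\|h_t\|-2\sigma_b,\ \|h_t\|+2\sigma_b\big]$$
nearest to $\omega_{t-1}$. In that case $s_t\in U_t$, so $\omega_t$ lies between $\omega_{t-1}$ and $s_t$, and $|\omega_t-s_t|\le4\sigma_b$. In particular, all weights are nonnegative. Since $\omega_{t-1}=\omega_{t'}$, every $t$ satisfies
$$|s_t-\omega_{t-1}|\le4\sigma_b+\sum_{j=t'+1}^t|s_j-s_{j-1}|. \tag{11}$$

Let $u_t=|\omega_t-\omega_{t-1}|$. At an accurate step,
$$u_t+|\omega_t-s_t|=|\omega_{t'}-s_t|\le|\omega_{t'}-s_{t'}|+|s_t-s_{t'}| .$$
Telescoping over the accurate steps gives $\sum_tu_t\le V$.

**Step 3: a moving weight forces a large $v_t$.** We claim that
$$u_t\ln(v_0/v_t)\le C(u_t\ln T+1/T). \tag{12}$$
We may assume $u_t>0$, so that $t$ is accurate. If $t'=0$, then $v_t\ge\delta^Wv_0$, and (12) holds.

Otherwise $\omega_{t-1}\in U_{t'}$, so $u_t\le\big|\|h_t\|-\|h_{t'}\|\big|$. Some $j\in(t',t]$ therefore has $\big|\|h_j\|-\|h_{j-1}\|\big|\ge u_t/W$. By (10),
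$$v_t\ge\delta^Wv_j\ge\tfrac12\delta^{W+2}(1-\delta)(u_t/W)^4 .$$
Thus $\ln(v_0/v_t)\le C\ln T+4\ln(1/u_t)$. The inequality $u\ln(1/u)\le u\ln T+1/T$ gives (12).

**Step 4: summation by parts.** Use (9), then $R_t\ge0$, and then (12) with $R_t=R_0+\ln(v_0/v_t)$:
$$\begin{aligned}A\sum_t(\chi_t-p)\omega_{t-1}&\le\sum_t\omega_{t-1}(R_{t-1}-R_t)\\&\le s_1R_0+\sum_tu_tR_t\le(s_1+V)R_0+CV\ln T+C .\end{aligned}$$
By (11) and $|\chi_t-p|\le\min\{1,\chi_t+p\}$,
$$\sum_t(\chi_t-p)(s_t-\omega_{t-1})\le4\sigma_b\sum_t(\chi_t+p)+WV .$$

**Step 5: expectations.** Smoothness gives $s_1\le\sqrt{2\beta\Delta}$ and $|s_t-s_{t-1}|\le k\|g_{t-1}\|$. Hence $(\mathbb EV^2)^{1/2}\le kTM=O(\sqrt T)$. The function $\ln^2(e+x)$ is concave on $[0,\infty)$, so (9) gives $\mathbb ER_0^2=O(\ln^2T)$. By Cauchy–Schwarz, $\mathbb E[(s_1+V)R_0]=O(\sqrt T\ln T)$.

The event $\mathcal A^c$ contributes at most $X\,\mathbb P(\mathcal A^c)^{1/2}=O(1/\sqrt T)$ to $J$. Adding the two bounds of Step 4, we get
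$$J\le pX+4\sigma_b(q+p)+O(\ln T/\sqrt T).$$
Theorem 4.4(a) gives $q\le p+O(\ln T/T)$, which completes the proof. □

*Proof of Theorem 4.4(b).* By (6) and Lemma A.3,
$$X^2\le prX+8pr\sigma_b+O(\ln T/\sqrt T).$$
Use $prX\le(p^2r^2+X^2)/2$ and rearrange. □

### A.3 Lower Bounds

Throughout this subsection, $T$ is large. We first show that tiny changes in $a_t$ can produce any gate pattern of frequency at most $p$.

**Lemma A.4 (Steering).** *Let $0<a^*\le r^2+1$. There is $t_0\le C\ln T$ with the following property. Suppose that a binary sequence $(\chi_t)_{t_0<t\le T}$ satisfies $\sum_{j=t_0+1}^t\chi_j\le p(t-t_0)$ for all $t$. Then there are inputs $a_1,\dots,a_T$ with $|a_t-a^*|\le T^{-5}$ for which rule (2), with threshold $c$, outputs this sequence after time $t_0$.*

*For arbitrary thresholds $c_t\le1$, the same holds for the all-ones sequence.*

*Proof.* Begin with $a_t=a^*$. Then $d_t=a^*\delta^t$ and $v_t\le\delta^t(v_0+a^{*2})$. Let $t_0$ be the first time that $v_t\le T^{-14}$. We have $t_0\le C\ln T$ and $|a^*-\mu_{t_0}|\le T^{-7}/\sqrt{1-\delta}$.

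For $t>t_0$, choose
$$a_t=\mu_{t-1}+\chi_t\,\frac c\delta\sqrt{\delta e^Av_{t-1}} .$$
Since $1+(1-\delta)c^2e^A=e^A$, this gives $v_t=\delta e^{A\chi_t}v_{t-1}$ and $d_t=\chi_tc\sqrt{v_t}$. The gate therefore outputs $\chi_t$. Moreover,
$$\ln(v_t/v_{t_0})=A\sum_{j=t_0+1}^t(\chi_j-p)\le0 .$$
Thus $a_t-\mu_{t-1}$ and $\mu_t-\mu_{t-1}$ are $O(T^{-7})$. It follows that $|a_t-a^*|=O(T^{-6})$.

For thresholds $c_t\le1$, use the same formula with $c=1$, $e^A=1/\delta$ and $\chi_t=1$. Then $v_t$ is constant and $d_t=\sqrt{v_t}\ge c_t\sqrt{v_t}$. □

One extra coordinate suffices to feed these inputs to the gate.

**Lemma A.5 (Clock).** *Let $a^*=G^2+T^{-2}$ and $|a_t-a^*|\le T^{-5}$. There is a function $Q$ on $\mathbb R$ for which $\sup|Q'|$, the Lipschitz constant of $Q'$, and $Q(0)-\inf Q$ are all $O(1/T)$, and which has the following property.*

*Add $Q(\tau)$ to every $\ell_i$, where $\tau$ is a new coordinate with $\tau_0=0$. Then $\|h_t\|^2=a_t$ whenever the other coordinates of $h_t$ have norm $G$.*

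*Proof.* Put $\zeta_t=\sqrt{a_t-G^2}$, so that $|\zeta_t-1/T|\le T^{-4}$. Let $-Q'=\zeta_t$ on the interval $\frac\eta T[t-\frac54,t-\frac34]$, for $t=1,\dots,T$. Interpolate linearly between these intervals, and extend by constants to $(-\infty,1]$. Let $Q'$ go linearly to zero on $[1,2]$ and vanish afterwards. The slopes between the intervals are $O(T^{-5/2})$, so the stated bounds hold.

By induction, every gradient is evaluated at a point with $\tau\le4\eta\le1$, and every step increases $\tau$ by $\eta/T$ up to an error of $\eta T^{-4}$. Indeed, the iterates then have $\tau\le2\eta$, the lookahead adds at most $2\eta/T$, and the perturbation decreases $\tau$.

Hence $|\tau_{t-1}-\eta(t-1)/T|\le\eta T^{-3}\le\eta/(4T)$. This gives $Q'(\tau_{t-1})=-\zeta_t$. □

The next construction places the perturbed point beyond a hill, a mechanism also used by Si & Yun (2023). Here SAM steps and plain steps are made to cancel.

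*Proof of Theorem 4.5(a).* Let $\gamma=\eta r(C\ln T+1)$, with $C$ from Lemma A.4. Put $D=\beta(\rho-4\gamma)$ and $G=pD$. Define $f$ by
$$f'=G\ \text{ on }[-\gamma,\gamma],\qquad f'=G-D\ \text{ on }[\rho-3\gamma,\rho+3\gamma].$$
Between these intervals $f'$ is linear, with slope $-\beta$. On each outer side it goes to zero with slope of magnitude $\beta$ and then stays zero. Thus $|f'|\le r$ and $f(0)-\inf f\le\beta\rho^2+o(1)$.

Apply Lemmas A.4 and A.5 to the pattern with $\sum_{j=t_0+1}^t\chi_j=\lfloor p(t-t_0)\rfloor$. Let $n=1$ and $L(x,\tau)=f(x)+Q(\tau)$, and start at the origin. This loss is $\beta$-smooth, and its initial gap is at most $2\beta\rho^2$.

We show by induction that $|x_t|\le\gamma$. If this holds before step $t$, then $\|h_j\|^2=a_j$ for $j\le t$, so the gate follows the pattern. The $x$-coordinate of $\hat w_t$ is at most $\gamma+\eta r\le2\gamma$ in absolute value. That of $\hat\epsilon_t$ is $\rho G/\sqrt{a_t}=\rho-O(T^{-2})$. The perturbed point therefore lies in the second interval, and the $x$-coordinate of $g_t$ is $G-\chi_tD$. Consequently,
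$$|x_t|=\eta D\,\Big|\sum_{j\le t}(\chi_j-p)\Big|\le\eta r(t_0+1)\le\gamma .$$
Hence $\|\nabla L(w_t)\|\ge G=p\beta(\rho-4\gamma)$ throughout.

For EG-SAM, OG-SAM, and thresholds $c_t\le1$, the same argument applies with $p=1$. □

For part (b), each sample gets a private coordinate, in the spirit of Drori & Shamir (2020). The noise keeps $\|h_t\|$ constant while the true gradient grows.

*Proof of Theorem 4.5(b).* Let $\kappa\le1/8$ be a small absolute constant, and set
$$\bar\sigma=\min\{\sigma,r\},\qquad s^*=\frac{\kappa\bar\sigma}{\sqrt b},\qquad D=\frac r8,\qquad p'=\frac{s^*}D\le1 .$$
It suffices to prove $\mathcal E_T\ge ps^*D/8$. If $p'\le2p$, then $ps^*D\le2p^2D^2$, and part (a) gives the claim. Assume $p'>2p$.

**The instance.** Put $G=2s^*$, $\lambda=\bar\sigma/(16\beta)\le\rho/16$ and $s^\circ=2\lambda/(\eta T)=o(1)$. Fix a smooth nonincreasing function $\theta$ that equals $1$ on $(-\infty,1]$, is positive on $(1,2)$, and vanishes on $[2,\infty)$. Define
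$$F(x)=s^\circ+(s^*-s^\circ)\,\theta(x/\lambda),\qquad \phi(x)=\sqrt{b\,(G^2-F(x)^2)} .$$
Let $f'=F$ on $[-\lambda,4\lambda]$ and $f'=s^*-D$ on $[7\rho/16,9\rho/16]$. Join these pieces linearly, which needs a slope of magnitude at most $2\beta/3$. On each outer side, let $f'$ go to zero with slope of magnitude $\beta/2$ and then stay zero.

With $n=(bT)^2$ and $z\in\mathbb R^n$, let
$$\ell_i(x,z,\tau)=f(x)+\lambda\phi(x)\sin(z_i/\lambda)+Q(\tau),\qquad w_0=(3\lambda,0,0).$$
The function $Q$ is chosen below.

Since $0\le F\le G/2$, we have $|\phi^{(j)}|\le C_0\kappa\bar\sigma/\lambda^j$ for $j=0,1,2$, with $C_0$ absolute. Up to absolute factors, the middle term of $\ell_i$ therefore has gradient at most $\kappa\bar\sigma$ and Hessian at most $\kappa\beta$. Likewise $|F'|$ is at most an absolute multiple of $\kappa\beta$. For small $\kappa$, Assumptions 4.1–4.2 hold.

Also, $|f'|\le r/8$, the support of $f'$ has length at most $9\rho/8$, and $\lambda\phi\le\kappa\beta\rho^2/8$. So the initial gap is at most $2\beta\rho^2$.

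**The pattern.** Consider the recursion $x_t=x_{t-1}-\eta F(x_{t-1})$ with $x_0=3\lambda$. Let $t_1$ be the first time that $x_t\le0$. Reaching $2\lambda$ takes $T/2+O(1)$ steps. For any fixed $\iota\in(0,1)$, the next distance $\iota\lambda$ takes at most $\iota T/2+1$ steps. The remaining distance takes $O_\iota(\sqrt T)$ steps, since $F$ is bounded below there independently of $T$. Hence $t_1=T/2+o(T)$.

Let $N=\lfloor pT/(3p')\rfloor\le T/6$. After time $t_0$, keep the gate closed except on $(t_1,t_1+N]$. On that interval, prescribe $\sum_{j=t_1+1}^t\chi_j=\lfloor p'(t-t_1)\rfloor$. The number of openings is at most $pT/3\le p(t_1-t_0)$. Lemmas A.4 and A.5 therefore apply and define $Q$.

**The trajectory.** With probability at least $1/2$, all $bT$ sampled indices are distinct. On this event, $z_i=0$ when sample $i$ is drawn. While $x_{t-1}\in[-\lambda,4\lambda]$, the $(x,z)$-part of $h_t$ thus has squared norm $F^2+\phi^2/b=G^2$, and the gate follows the pattern. Note also that $\phi'=0$ outside $[\lambda,2\lambda]$. We follow $x_t$ by induction through three phases.

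* For $t\le t_0$, both evaluation points have $x=3\lambda+o(1)$. The $x$-coordinate of $g_t$ is $s^\circ$ whatever the gate does, so $x_t$ follows the recursion.
* For $t_0<t\le t_1$, the gate is closed. Hence $x_t$ still follows the recursion, and $x_{t_1}\in(-\eta s^*,0]$.
* For $t_1<t\le t_1+N$, we have $x_{t-1}=O(\eta)$, and the perturbed point has $x=\rho/2+o(1)$. Thus $x_t-x_{t-1}=\eta D(\chi_t-p')$, and $|x_t-x_{t_1}|\le\eta D$.

In the last phase $\partial_xL=s^*$. Therefore
$$\mathcal E_T\ge\frac{N}{2T}s^{*2}\ge\frac{p\,s^{*2}}{8p'}=\frac{ps^*D}8 .\qquad\square$$

### A.4 EG-SAM Convergence

*Proof of Proposition 4.6.* For $k\le1$, smoothness gives
$$L(w_t)\le L(w_{t-1})-\eta\langle h_t,g_t\rangle+\frac\eta2\|g_t\|^2=L(w_{t-1})-\frac\eta2\big(s_t^2-\|e_t\|^2\big),$$
as in Lemma 1 of Adly & Le (2026). The lookahead and the perturbation point in opposite directions, so $\|e_t\|\le|r-ks_t|$.

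The function $s^2-(r-ks)^2$ is convex in $s$. By Jensen's inequality, the mean $\bar s$ of the $s_t$ satisfies
$$\big((1+k)\bar s-r\big)\big((1-k)\bar s+r\big)\le\frac{2\Delta}{\eta T}.$$
The second factor is at least $r$, which proves the bound.

For the fixed points, take $L'(x)=-\beta x$ on $[-\rho,\rho]$, extended so that $L$ is $\beta$-smooth and bounded. EG-SAM started at $\rho/(1+k)$ evaluates $g_t$ at $0$ and never moves. The same is true of SAM and OG-SAM started at $\rho$. □

### A.5 GO-SAM Convergence

*Proof of Theorem 4.7.* For the analysis, draw one extra batch to define $h_{T+1}$. Recall that $M=O(1)$ and $kT=O(\sqrt T)$. The shifted sequence $(h_{t+1})_{t\le T}$ has norm at most $X+kM+\sigma_b=O(1)$. Since $\|\nabla L(w_t)-\nabla L(w_{t-1})\|\le k\|g_t\|$,
$$\big|S_{t+1}-S_t+\langle\nabla L(w_{t-1})+\xi_{t+1},e_t\rangle\big|\le k\|g_t\|\|e_t\|. \tag{13}$$

(a) We have $\mathbb E\langle\xi_{t+1},e_t\rangle=0$, so (13) gives $T\Gamma\le\mathbb ES_{T+1}+kTM^2$. The sum $S$ changes only after an open step, and at such a step $S_t\le2K\sqrt T$. Considering the last open step and using (7),
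$$S_{T+1}\le2K\sqrt T+r\Big(\sum_t\|h_{t+1}\|^2\Big)^{1/2}+k\sum_t\|h_{t+1}\|\|g_{t-1}\| .$$
The last two terms have expectation $O(\sqrt T)$. Hence $\Gamma\le(2K+C)/\sqrt T$, and the first inequality in (6) proves the claim.

(b) Compute $S_t$ along the OG-SAM run. The two methods coincide if $\max_tS_t\le K\sqrt T$. Combining (8) and (13),
$$\begin{aligned}S_{t+1}-S_t\le{}&\frac{L(w_t)-L(w_{t-1})}\eta+s_t^2+\frac k2\|g_t\|^2+k\|g_t\|\|e_t\|\\&+\langle\nabla L(w_{t-1}),\xi_t\rangle-\langle\xi_{t+1},e_t\rangle .\end{aligned}$$
Each of the last two terms is a martingale difference sequence with total variance at most $T\sigma_b^2M^2$. Summing and applying Doob's $L^2$ inequality to each,
$$\mathbb E\max_tS_t\le\frac{K'}\eta+K'\sqrt T+\frac32kTM^2+4\sigma_bM\sqrt T\le C(1+K')\sqrt T .$$
Since $\max_tS_t\ge S_1=0$, Markov's inequality proves the claim.

(c) Again follow the OG-SAM run. Convexity gives $\langle h_t,\nabla L(w_{t-1}+\hat\epsilon_t)-h_t\rangle\ge0$. Hence $-\langle h_t,e_t\rangle\le ks_t\|g_{t-1}\|$. By (13), $S_t\le2kTM^2\le C\sqrt T$ for all $t$, so the gate never closes. □
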